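# CROSS-VALIDATED LOCAL LINEAR REGRESSION WHEN THE LEADING BIAS CAN VANISH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual theory of cross-validated local linear regression with one bandwidth per regressor breaks down when a nonnegative combination of the second derivatives $g_{11},\dots,g_{qq}$ of the regression function vanishes. In this paper we determine what cross-validation does then. We assume a smooth positive design density on a cube, errors with all moments, and windows whose effective sample size is at least a small power of $n$. For any fixed non-affine $g$ with three continuous derivatives we obtain the leading term of the integrated squared bias, uniformly over all ratios of small bandwidths. The cross-validated estimator has integrated squared error $O_p(n^{-4/(4+d)})$, where $d\le q$ is the value of an explicit covering problem. If the bandwidths are capped by a small constant, this rate is exact and the exponents of the selected bandwidths solve the covering problem. No cap is needed for the Gaussian kernel when $g$ is entire and its interactions satisfy a boundary condition. In these two settings a harmonic function that is nonlinear in every regressor is estimated at rate $n^{-5/(q+5)}$, and a multilinear polynomial at rate $n^{-3/(3+\tau)}$, where $\tau$ is the fractional vertex cover number of its interaction graph.

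*Key words and phrases:* Bias cancellation, boundary effects, data-driven bandwidth selection, fractional vertex cover, harmonic function, local polynomial regression.

## 1. Introduction

The large sample behavior of the local linear estimator is well understood when its leading bias is nondegenerate; see Fan (1992) and Ruppert and Wand (1994), among others. With a separate bandwidth $h_s$ for each of $q$ regressors, that bias is proportional to $\sum_s h_s^2g_{ss}(x)$. Its integrated square is a quadratic form $z'Az$ in $z=(h_1^2,\dots,h_q^2)'$. Under nondegeneracy conditions on $A$, Yang and Tschernig (1999) established the existence of an optimal bandwidth vector, and Li and Racine (2004) showed that least squares cross-validation (CV) finds it.

Such conditions can fail in two ways. The function may be linear in a regressor, or its curvatures may cancel, as they do for $x_1^2-x_2^2$ when $h_1=h_2$. In either case the classical approximation to the risk has no minimizer. In this paper we ask which bandwidths CV then selects, and how accurate the resulting estimator is.

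We consider regressors with a smooth positive density on a cube. The quadratic form must be supplemented by terms of order $h_s^5$ from the faces of the cube, and terms of order $h_s^3h_t^3$ from the intersections of two faces. These terms may also vanish, so one might expect an unending sequence of degenerate cases. We show that the three kinds of terms give the leading bias for *every* non-affine $g$ with three continuous derivatives.

Balancing them against the variance gives a covering problem, whose value acts as an effective dimension and need not be an integer. Under the moment and search range conditions of Section 2, CV solves this problem. It finds cancelling bandwidths when they are worth using. It may also send the bandwidth of a linear regressor to zero, so the assertion of Li and Racine (2004) that such bandwidths stay large does not hold in general when there are interactions.

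Faster rates are known to arise from irrelevant regressors (Hall, Li and Racine (2007), Lafferty and Wasserman (2008)), index structure (Conn and Li (2019)) and designs concentrated on a manifold (Bickel and Li (2007)). There the effective dimension counts variables or directions. Our gains occur even when $g$ varies in every direction and the design has full dimension.

Two of our ingredients have close antecedents. Terrell and Scott (1992) used the shape of a kernel to cancel the bias of a density estimator at a single point where the Hessian is indefinite. Gasser and Müller (1979) showed that the boundary can dominate the integrated error of a kernel smoother. The argument that CV tracks the risk follows the moment method of Härdle and Marron (1985). To our knowledge the uniform bias expansion, and the classification of rates and bandwidths that follows from it, are new.

## 2. The Leading Term of the Cross-Validation Function

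Consider the model
$$y_i=g(x_i)+u_i,\qquad x_i\in Q=[0,1]^q,\qquad i=1,\dots,n.$$
Let $\hat g_h(x)$ be the value at $x$ of the affine function fitted by least squares with weights $\prod_s w((x_{js}-x_s)/h_s)$. We allow $h_s=\infty$. Let $\hat g_{-i}$ be the same estimator computed without observation $i$. With $f$ the design density and $\|\cdot\|$ the norm of $L^2(f)$, define
$$CV(h)=\frac1n\sum_{i=1}^n[y_i-\hat g_{-i}(x_i)]^2,\qquad ISE(h)=\|\hat g_h-g\|^2 .$$
As in Li and Racine (2004), the boundary is not trimmed. A criterion is set to $\infty$ if a fit that it requires is undefined.

Write $\ell_s=\min(h_s,1)$, $\pi_h=\ell_1\cdots\ell_q$ and $|h|=\max_sh_s$. Subscripts on $g$ denote partial derivatives. The letters $c,C$ denote positive constants free of $n$, $h$ and $x$, and $a\asymp b$ means $c\le a/b\le C$. We use the following assumptions.

**(A1)** (i) The $(x_i,y_i)$ are i.i.d., and $f$ is positive and twice continuously differentiable on $Q$. (ii) $E(u_i|x_i)=0$, $\sigma^2(x)=E(u_i^2|x_i=x)$ is positive and continuous on $Q$, and $\sup_xE(|u_i|^p|x_i=x)<\infty$ for all $p$. (iii) $g$ is three times continuously differentiable on $Q$ and is not affine.

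**(A2)** $w$ is a symmetric Lipschitz density with $w(0)>0$ and $w(v)+|w'(v)|\le Ce^{-|v|}$ almost everywhere.

**(A3)** $\hat h$ minimizes $CV$ over $H_n=\{h\in(0,\eta]^q:n\pi_h\ge n^\delta\}$, where $\eta\in(0,\infty]$ and $\delta\in(0,4/(q+4))$ are fixed.

The Gaussian and Epanechnikov kernels satisfy (A2). Call regressor $s$ *linear* if $g_{ss}\equiv0$. Let $\mathcal L$ be the set of linear regressors and $\mathcal N$ its complement.

Let $T_hg(x)$ be the population version of $\hat g_h(x)$. It is the value at $x$ of the affine least squares fit to $g(v)$ under the weight $f(v)\prod_sw((v_s-x_s)/h_s)$. Put $b_h=T_hg-g$ and $B(h)=\|b_h\|^2$.

Let $\kappa=\int w^2$, $\kappa_2=\int v^2w(v)dv$ and $B_0=\kappa^q\int\sigma^2(x)dx$. For $a\ge0$ define
$$\mu_j(a)=\frac{\int_{-a}^\infty v^jw(v)dv}{\int_{-a}^\infty w(v)dv},\qquad \rho=\frac{\mu_2^2-\mu_1\mu_3}{\mu_2-\mu_1^2}-\kappa_2 .$$
The constants $c_F=\frac14\int_0^\infty\rho^2$ and $c_G=(\int_0^\infty\mu_1^2)^2$ are finite. They are positive because $\mu_1(0)>0$ and, by the Cauchy–Schwarz inequality, $\rho(0)<0$. Set
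$$A_{st}=\frac{\kappa_2^2}{4}\int_Q g_{ss}g_{tt}f,\qquad F_s=c_F\int_{x_s\in\{0,1\}}g_{ss}^2f,\qquad G_{st}=c_G\int_{x_s,x_t\in\{0,1\}}g_{st}^2f\quad(s\ne t).$$
In the last two expressions we sum over the indicated endpoints and integrate over any remaining coordinates. With $z_s=h_s^2$, define
$$\Psi(h)=z'Az+\sum_sF_sh_s^5+\sum_{s<t}G_{st}h_s^3h_t^3. \tag{2.1}$$

**Theorem 2.1.** *Under* (A1) *and* (A2), *$\Psi$ is positive and $B(h)/\Psi(h)\to1$ as $|h|\to0$, with no restriction on the ratios $h_s/h_t$.*

The reason that no further terms are needed is as follows. If the interior bias cancels, then $g$ solves an elliptic equation in the variables concerned. If the boundary coefficients vanish as well, uniqueness for the Dirichlet or Neumann problem removes the derivatives of $g$ that would generate the next terms.

Fix $\eta_0\in(0,1]$, depending on $f$, $g$ and $w$, such that $1/2\le B/\Psi\le2$ on $(0,\eta_0]^q$. Our lower bounds require one further assumption.

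**(A4)** Either (a) $\eta\le\eta_0$; or (b) $w$ is Gaussian, $g$ extends to an entire function on $\mathbb C^q$, and $G_{st}>0$ whenever $s\in\mathcal L$ and $g_{st}\not\equiv0$.

Case (a) adds no condition on $g$, while case (b) permits $\eta=\infty$. If $s,t\in\mathcal L$, then $g_{st}$ depends on neither $x_s$ nor $x_t$, so
$$G_{st}>0\quad\text{whenever } s,t\in\mathcal L\text{ and }g_{st}\not\equiv0. \tag{2.2}$$
The last condition in (b) therefore concerns only interactions between a linear and a nonlinear regressor.

**Theorem 2.2.** *Assume* (A1) *through* (A4). *There is a nonrandom function $V(h)\asymp1/\pi_h$, with $\pi_hV(h)\to B_0$ as $|h|\to0$, such that $R_n(h)=B(h)+V(h)/n$ satisfies*
$$CV(h)-\frac1n\sum_iu_i^2=R_n(h)[1+o_p(1)],\qquad ISE(h)=R_n(h)[1+o_p(1)],$$
*uniformly on $H_n$. Moreover, $B(h)\ge c\Psi(\ell)$ on $(0,\eta]^q$.*

Thus $ISE(\hat h)/\inf_{H_n}ISE\to1$ in probability, and for small bandwidths the leading term of the cross-validation function is
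$$CV_L(h)=\Psi(h)+\frac{B_0}{nh_1\cdots h_q}.$$

## 3. Rates of Convergence and the Selected Bandwidths

Define the cone of cancelling squared bandwidths by
$$\mathcal K=\{z\ge0:Az=0\}=\Big\{z\ge0:\sum_sz_sg_{ss}\equiv0\Big\}.$$
Call a set of regressors *cancelling* if it is the support of a vector in $\mathcal K$. The empty set, subsets of $\mathcal L$, and unions of cancelling sets are cancelling. Let $\mathcal P$ be the set of $\alpha\in[0,\infty)^q$ such that

- (P1) $\{s:\alpha_s\le b\}$ is cancelling for every $b<1$;
- (P2) $\alpha_s\ge4/5$ for $s\in\mathcal N$;
- (P3) $\alpha_s+\alpha_t\ge4/3$ whenever $G_{st}>0$.

These are the conditions under which bandwidths of order $\epsilon^{\alpha_s}$ can keep $\Psi$ of order $\epsilon^4$. The set $\mathcal P$ is a finite union of closed polyhedra, as shown in Appendix B, and it contains $(1,\dots,1)$. Define
$$d=\min_{\alpha\in\mathcal P}\sum_{s=1}^q\alpha_s,\qquad \epsilon_n=n^{-1/(4+d)}. \tag{3.1}$$

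**Theorem 3.1.** *Under* (A1) *through* (A3), *$ISE(\hat h)=O_p(n^{-4/(4+d)})$. If* (A4) *also holds then, with probability tending to one,*
$$ISE(\hat h)\asymp\inf_{h\in H_n}ISE(h)\asymp n^{-4/(4+d)},$$
*and there is a minimizer $\hat\alpha$ in* (3.1), *possibly random, such that*
$$\min(\hat h_s,1)\asymp n^{-\hat\alpha_s/(4+d)},\qquad s=1,\dots,q.$$

We have $d=q$ if and only if $\mathcal K=\{0\}$. Indeed, if $\mathcal K=\{0\}$ then (P1) forces every $\alpha_s\ge1$. Otherwise one may take $\alpha_s=4/5$ on a nonempty cancelling set and $\alpha_s=1$ elsewhere.

### The Case with No Linear Regressors

Suppose now that $\mathcal L$ is empty, as in Assumption (A1)(iv) of Li and Racine (2004). We can then obtain constants and a limit distribution with no condition on $A$. Let $S$ be the largest cancelling set. The unique minimizer in (3.1) has $\alpha_s=4/5$ on $S$ and $\alpha_s=1$ elsewhere, so
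$$d=q-|S|/5.$$
For $t\notin S$, let $\bar g_t$ be the residual of $g_{tt}$ after projection in $L^2(f)$ onto the span of $\{g_{ss}:s\in S\}$. For $a\in(0,\infty)^q$ put
$$\chi(a)=\Big\|\frac{\kappa_2}{2}\sum_{t\notin S}a_t\bar g_t\Big\|^2+\sum_{s\in S}F_sa_s^{5/2}+\frac{B_0}{\sqrt{a_1\cdots a_q}}.$$

**Theorem 3.2.** *Assume* (A1) *through* (A4) *and $\mathcal L=\emptyset$. Subject to $\sum_{s\in S}a_sg_{ss}\equiv0$, the function $\chi$ has a unique minimizer $a^0$. In probability, $\hat h_s^2/\epsilon_n^{2\alpha_s}\to a_s^0$ for all $s$, and $ISE(\hat h)/\epsilon_n^4\to\chi(a^0)$.*

**Theorem 3.3.** *Under the conditions of Theorem* 3.2, *for each $x$ in the interior of $Q$,*
$$\sqrt{n\hat h_1\cdots\hat h_q}\Big[\hat g_{\hat h}(x)-g(x)-\frac{\kappa_2}{2}\sum_{t\notin S}\hat h_t^2\bar g_t(x)\Big]\to N\Big(0,\frac{\kappa^q\sigma^2(x)}{f(x)}\Big)\quad\textit{in distribution.}$$

So CV uses the regressors in $S$ to cancel their own bias, and also as much of the remaining bias as lies in their span. When $S$ contains every regressor, no bias term remains. The bandwidths are then held down by the boundary, and the estimator is automatically undersmoothed in the interior.

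When $S$ is empty we recover the benchmark bandwidths of Li and Racine (2004). Positive definiteness of $A$, stated there as necessary and sufficient for their existence, is only sufficient. For $g=x_1^2+x_2^2$ the matrix $A$ is singular, yet $\mathcal K=\{0\}$.

## 4. Examples

In this section we assume (A1) through (A3) and take $w$ Gaussian and $\eta=\infty$. Each function considered satisfies (A4)(b).

### 4.1. Cancelling curvature

Let $g$ be entire, nonlinear in every regressor, and harmonic after a rescaling of the axes. Then $d=4q/5$, every $\hat h_s$ has order $n^{-1/(q+5)}$, and the error has order $n^{-5/(q+5)}$. This includes every quadratic whose coefficients on $x_1^2,\dots,x_q^2$ are nonzero and not all of one sign.

### 4.2. Interactions among linear regressors

Let $g$ be a non-affine polynomial of degree at most one in each variable, and join $s$ to $t$ when $g_{st}\not\equiv0$. Only (P3) is restrictive. Hence $d=4\tau/3$, where
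$$\tau=\min\Big\{\sum_sv_s:\ v\ge0,\ v_s+v_t\ge1\text{ on every edge}\Big\}$$
is the fractional vertex cover number of the graph. The error has order $n^{-3/(3+\tau)}$, and $\min(\hat h_s,1)\asymp n^{-v_s/(3+\tau)}$ for an optimal cover $v$.

For an odd cycle on all $q$ regressors, the only optimal cover is $v_s\equiv1/2$. Every bandwidth then tends to zero at rate $n^{-1/(q+6)}$, although every regressor is linear.

### 4.3. Linear and nonlinear regressors together

Table 1 lists some functions for which (3.1) has a unique minimizer.

Table 1. Exact orders of the error and of the cross-validated bandwidths.

| $g$ | $d$ | $ISE(\hat h)$ | $\min(\hat h_s,1)$ |
|---|---|---|---|
| $x_1^2+x_2^2$ | $2$ | $n^{-2/3}$ | $n^{-1/6},n^{-1/6}$ |
| $e^{x_1}\cos x_2$ | $8/5$ | $n^{-5/7}$ | $n^{-1/7},n^{-1/7}$ |
| $x_1x_2+x_2x_3+x_1x_3$ | $2$ | $n^{-2/3}$ | $n^{-1/9},n^{-1/9},n^{-1/9}$ |
| $x_1(x_2+x_3)$ | $4/3$ | $n^{-3/4}$ | $n^{-1/4},1,1$ |
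| $x_1(x_2+x_3)+x_2^2+x_3^2$ | $7/3$ | $n^{-12/19}$ | $n^{-1/19},n^{-3/19},n^{-3/19}$ |
| $x_1^2-x_2^2+x_1x_3$ | $32/15$ | $n^{-15/23}$ | $n^{-3/23},n^{-3/23},n^{-2/23}$ |
| $x_1^2-x_2^2+x_1(x_3+x_4)$ | $7/3$ | $n^{-12/19}$ | $n^{-4/19},n^{-3/19},1,1$ |

The last two rows show the two mechanisms competing. When $x_1$ has one linear partner, CV cancels the curvatures. When it has two, CV gives up the cancellation and shrinks $h_1$, so that both partners can be smoothed heavily.

The second simulation design of Li and Racine (2004) has continuous part $x_1+x_2+x_1x_2+2\sin(2x_2)$. With regressors on the square in place of their normal regressors, this function has $d=4/3$. Its rate is $n^{-3/4}$, slower than the $n^{-4/5}$ that a single nonlinear regressor would suggest. Here the minimizers in (3.1) form the segment $\alpha_1+\alpha_2=4/3$, $0\le\alpha_1\le1/3$, and Theorem 3.1 does not choose among them.

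## 5. Concluding Remarks

We have classified the rates of cross-validated local linear regression on a cube without assuming that the leading bias is nondegenerate. The rates hold for fixed $g$ and are not minimax statements. The boundary terms reflect the untrimmed criterion and the alignment of the product kernel with the faces of the support. Curved supports and discrete regressors are not covered, and outside (A4) we have proved only the upper bound on the rate. Finite sample behavior remains to be studied.

## A. Proofs of Theorems 2.1 and 2.2

Fix $x\in Q$ and $h\in(0,\infty]^q$. Under an expectation $E_0$, let $U_1,\dots,U_q$ be independent, with $U_s$ having density proportional to $w(v\ell_s/h_s)\mathbf 1(0\le x_s+\ell_sv\le1)$. Write $\ell U=(\ell_sU_s)_s$, $U_0=1$, $Z=(U_0,\dots,U_q)'$, $e_1=(1,0,\dots,0)'$ and $\omega=f(x+\ell U)$. Define
$$\Lambda\phi=e_1'E_0[\omega ZZ']^{-1}E_0[\omega Z\phi]\equiv\sum_{r=0}^qc_rE_0[\omega U_r\phi].$$
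Then $T_hg(x)=\Lambda[g(x+\ell U)]$, and $\Lambda\phi=\phi(0)$ when $\phi$ is affine. By (A2), uniformly in $(x,h)$, each moment of $U_s$ is bounded and its variance is bounded away from zero. So the eigenvalues of $E_0[\omega ZZ']$ lie in $[c,C]$, and the $c_r$ are bounded.

Let $\nu_s=E_0U_s$, and let $\kappa_2+\rho_s$ be the intercept in the $E_0$-regression of $U_s^2$ on $(1,U_s)$. For $h_s\le1$ put $D_s=\min(x_s,1-x_s)/h_s$. The tail bound in (A2) gives
$$|\nu_s|+|\rho_s|\le Ce^{-D_s/2},\qquad \big||\nu_s|-\mu_1(D_s)\big|+|\rho_s-\rho(D_s)|\le Ce^{-1/(4h_s)}. \tag{A.1}$$

**Proof of Theorem 2.1.** Since $g$ is not affine, Lemma A.2(i) below and (2.2) show that $\Psi>0$. Call a function of $x$ *negligible* if its norm is $o(\Psi^{1/2})$ as $|h|\to0$. Taylor's formula gives
$$b_h=\frac12\sum_{s,t}h_sh_tg_{st}\Lambda(U_sU_t)+\frac16\sum_{r,s,t}h_rh_sh_t\Lambda(U_rU_sU_t\gamma_{rst}), \tag{A.2}$$
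where $\gamma_{rst}=3\int_0^1(1-a)^2g_{rst}(x+ahU)da$. All the values of $\Lambda$ here are bounded.

Consider a third order term with $g_{rst}\not\equiv0$. None of $g_{rs},g_{rt},g_{st}$ vanishes identically, and in particular a repeated index lies in $\mathcal N$. Up to relabeling there are three cases.

1. If $s,t\in\mathcal N$ and $h_s\le h_t$, then $h_rh_sh_t\le h_rh_t^2=o(\Psi^{1/2})$ by Lemma A.2(ii).
2. If $r,s\in\mathcal L$ and $t\in\mathcal N$, then (2.2) and Lemma A.2(ii) give $(h_rh_sh_t)^4=(h_rh_s)^3(h_rh_t^2)(h_sh_t^2)=o(\Psi^2)$.
3. If $r,s,t\in\mathcal L$, then $(h_rh_sh_t)^6=(h_rh_s)^3(h_rh_t)^3(h_sh_t)^3=O(\Psi^3)$ by (2.2). At an interior $x$, $\omega$ and $\gamma_{rst}$ tend to constants and the $U$'s become centered. As the indices are distinct, $\Lambda(U_rU_sU_t\gamma_{rst})\to0$. Dominated convergence now applies.

Thus all third order terms are negligible.

We apply Lemma A.1 to the second order terms. For $s=t\in\mathcal N$, the error is $O(h_s^3)$, which is negligible by Lemma A.2(i). For $s\ne t$ with $G_{st}>0$, we use $\|\nu_s\|=O(h_s^{1/2})$. The error has norm $O((h_sh_t)^{3/2}(h_s^{1/2}+h_t^{1/2}))$, which is negligible.

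If $s\neq t$, $g_{st}\not\equiv0$ and $G_{st}=0$, the whole term is negligible. For $s,t\in\mathcal N$, its norm is $O((h_sh_t)^{3/2})$ and Lemma A.2(i) applies. Otherwise, by (2.2), we may take $s\in\mathcal L$ and $t\in\mathcal N$. Then $g_{st}$ is free of $x_s$, so it vanishes whenever $x_t\in\{0,1\}$. Hence $|g_{st}\nu_t|\le Ch_tD_te^{-D_t/2}\le Ch_t$. The term is therefore $O(h_sh_t^2)$, and Lemma A.2(ii) applies.

Up to a negligible function, $b_h$ is thus the sum of
$$b_\emptyset=\frac{\kappa_2}2\sum_sz_sg_{ss},\qquad b_{\{s\}}=\frac12h_s^2g_{ss}\rho_s\ \ (s\in\mathcal N),\qquad b_{\{s,t\}}=-h_sh_tg_{st}\nu_s\nu_t\ \ (G_{st}>0).$$
By (A.1) and a change of variables, their squared norms are $z'Az$, $h_s^5[F_s+o(1)]$ and $h_s^3h_t^3[G_{st}+o(1)]$. These add up to $\Psi[1+o(1)]$.

All norms on the span of the $g_{ss}$ are equivalent. Together with Lemma A.2(i) and (A.1), this gives
$$|b_J(x)|\le C\Psi^{1/2}\prod_{s\in J}h_s^{-1/2}e^{-D_s/2}. \tag{A.3}$$
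For $J\ne J'$, the inner product of $b_J$ and $b_{J'}$ is therefore $O(\Psi\prod_{s\in J\triangle J'}h_s^{1/2})=o(\Psi)$. This completes the proof.

**Proof of Theorem 2.2.** The bound $B(h)\ge c\Psi(\ell)$ holds by the choice of $\eta_0$ under (A4)(a), and by Lemma A.3 under (A4)(b). Lemma A.2(i) and (2.2) give $\Psi(\ell)\ge c\pi_h^5$. With $V$ as in Lemma A.5,
$$R_n(h)\ge c[\pi_h^5+(n\pi_h)^{-1}]\ge cn^{-5/6}.$$
The theorem follows from Lemma A.5 with $\gamma<\min(1/12,\delta/2)$.

We now prove the lemmas used above.

**Lemma A.1.** *Uniformly in $x\in Q$ and $h\in(0,\infty]^q$, for $s\ne t$,*
$$\Lambda(U_s^2)=\kappa_2+\rho_s+O(\ell_s),\qquad \Lambda(U_sU_t)=-\nu_s\nu_t+O(\ell_s\ell_t+\ell_s|\nu_t|+\ell_t|\nu_s|).$$

**Proof.** To *freeze* $s$ is to replace $\omega$ by the weight $\omega^s$ obtained on setting $U_s=0$. This changes $\omega$ by $O(\ell_s|U_s|)$. It therefore changes each $c_r$, and $\Lambda\phi$ for any fixed polynomial $\phi$, by $O(\ell_s)$. Under the frozen weight, $U_s$ retains its $E_0$-law and is independent of the other coordinates. The first formula follows.

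If $m$ and $W$ are the weighted mean and covariance matrix of $U$, then
$$\sum_rc_rU_r=[1-m'W^{-1}(U-m)]/E_0\omega.$$
After freezing $s$, the coefficient of $U_s$ is $-\nu_s/[\mathrm{Var}_0(U_s)E_0\omega^s]$. Hence $c_s=O(|\nu_s|+\ell_s)$.

Put $\phi=(U_s-\nu_s)(U_t-\nu_t)$. Since $U_sU_t-\phi$ is affine, $\Lambda(U_sU_t)=-\nu_s\nu_t+\Lambda\phi$. For $r\ne s,t$, the value of $E_0[\omega U_r\phi]$ is unchanged if $\omega$ is replaced by
$$\omega-\omega^s-\omega^t+\omega^{st}=O(\ell_s\ell_t|U_sU_t|).$$
These terms of $\Lambda\phi$ are thus $O(\ell_s\ell_t)$. For $r=s$ we may replace $\omega$ by $\omega-\omega^t$, so that term is $O(|c_s|\ell_t)$. The case $r=t$ is symmetric, and the lemma follows.

**Lemma A.2.** *Let $h\in(0,1]^q$ and $t\in\mathcal N$. Then* (i) *$h_t^5\le C\Psi(h)$, and* (ii) *$h_s^2h_t^4\le C|h|^{1/3}\Psi(h)$ for every $s$ with $g_{st}\not\equiv0$.*

**Proof.** (i) We claim that $(z'Az)^{1/2}+\sum_{s:F_s>0}z_s$ has no zero on $[0,\infty)^{\mathcal N}$ except the origin. Suppose that it vanishes at a $z$ with nonempty support $I$. Then $\sum_{s\in I}z_sg_{ss}\equiv0$, and for each $s\in I$, $g_{ss}=0$ when $x_s\in\{0,1\}$.

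Let $P_s\phi=(1-x_s)\phi|_{x_s=0}+x_s\phi|_{x_s=1}$. For $J\subset I$ put
$$\Pi_J=\prod_{s\in J}(1-P_s)\prod_{s\in I\setminus J}P_s,$$
so that $g=\sum_J\Pi_Jg$. This is the decomposition used in blending interpolation (Gordon (1971)). The $P_s$ commute with one another, $P_r$ commutes with $\partial_s^2$ for $r\ne s$, and $\partial_s^2P_sg=0=P_sg_{ss}$. Hence $\partial_s^2\Pi_Jg=\Pi_Jg_{ss}$ for $s\in I$.

It follows that $\phi=\Pi_Jg$ satisfies $\sum_{s\in J}z_s\phi_{ss}=0$. Also $\phi=0$ when $x_s\in\{0,1\}$ for some $s\in J$. Multiplying by $\phi$ and integrating by parts gives $\sum_{s\in J}z_s\int\phi_s^2=0$, so $\phi\equiv0$ if $J\neq\emptyset$. Thus $g=\Pi_\emptyset g$, which is linear in each variable of $I$. This contradicts $I\subset\mathcal N$ and proves the claim.

By compactness and homogeneity, $z_t\le C[(z'Az)^{1/2}+\sum_{F_s>0}z_s]$. Raising this to the power $5/2$ proves (i).

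(ii) For $s\in\mathcal N$ this follows from (i). For $s\in\mathcal L$, put $\beta=g_s$ and $I=\{r\in\mathcal N:\beta_r\not\equiv0\}$, and consider on $[0,\infty)^I$ the function
$$\Big\|\sum_{r\in I}z_r\beta_{rr}\Big\|+\sum_{r\in I:G_{sr}>0}z_r .$$
Suppose that it vanishes at $z$. If $z_r>0$ then $G_{sr}=0$. Since $\beta_r$ is free of $x_s$, it then vanishes when $x_r\in\{0,1\}$. Integration by parts gives $\sum_rz_r\int\beta_r^2=0$, so $z=0$. The function is therefore at least $cz_t$.

Now $\sum_{r\in I}z_r\beta_{rr}=\partial_s\sum_{r=1}^qz_rg_{rr}$, and $\partial_s$ is bounded on the finite-dimensional span of the $g_{rr}$. Hence
$$h_s^2h_t^4\le Ch_s^2z'Az+C\sum_{r\in I:G_{sr}>0}h_s^2h_r^4 .$$
Finally, for $r\in\mathcal N$ with $G_{sr}>0$, part (i) gives
$$h_s^2h_r^4=(h_s^3h_r^3)^{2/3}(h_r^5)^{1/3}h_r^{1/3}\le Ch_r^{1/3}\Psi. \tag{A.4}$$
This proves (ii).

**Lemma A.3.** *Under* (A4)(b), *$B(h)\ge c\Psi(\ell)$ on $(0,\infty]^q$.*

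**Proof.** Otherwise $B(h)/\Psi(\ell)\to0$ along a sequence $h\to h^*\in[0,\infty]^q$. By Theorem 2.1, $M=\{s:h_s^*>0\}$ is nonempty. Freeze the coordinates outside $M$, in the weight and in the response. This shows that $T_hg(x)$ converges to the population fit of $g(\cdot,x_{-M})$ with bandwidths $h^*_M$ and design weight $f(\cdot,x_{-M})$.

The limit is continuous in $x$. Since $B(h)\to0$, it equals $g$ by Fatou's lemma. Lemma A.4 now gives $g_{st}\equiv0$ for all $s,t\in M$. In particular, $h_t\to0$ for all $t\in\mathcal N$.

We repeat the proof of Theorem 2.1 with $\ell$ in place of $h$. The bound $\ell_sh_t^2=o(\Psi^{1/2})$, for $t\in\mathcal N$ and $g_{st}\not\equiv0$, still holds. For $s\in\mathcal N$ it follows from Lemma A.2(i), and for $s\in\mathcal L$ from (A.4), because $G_{st}>0$. In the third of the three cases, at least two indices lie outside $M$. At an interior $x$ the corresponding $U$'s are, in the limit, centered and independent of everything else, so the value of $\Lambda$ again tends to zero.

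Only the second order terms with $s\in M$, $t\notin M$ and $g_{st}\not\equiv0$ need new treatment. For these, $G_{st}>0$ and hence $h_t^3\le C\Psi(\ell)$. Let $m_s=E_0[\omega U_s]/E_0\omega$. After freezing $t$, the product of the centered versions of $U_s$ and $U_t$ is orthogonal to every affine function. Hence $\Lambda(U_sU_t)=-m_s\nu_t+O(h_t)$.

For each such $t$, the old $b_{\{t\}}$ is negligible. Up to a negligible function, the terms joining $t$ to $M$ add up to
$$\tilde b_{\{t\}}=-h_t\nu_t\sum_{s\in M}g_{st}\ell_sm_s .$$
Each $\ell_sm_s$ converges uniformly to a continuous function that is positive when $x_s=0$ and negative when $x_s=1$. The functions $g_{st}$, $s\in M$, are free of $x_M$, and one of them is nonzero at a point with $x_t\in\{0,1\}$. Move that point by setting, for $s\in M$, $x_s=0$ if $g_{st}\ge0$ there and $x_s=1$ otherwise. The limiting sum is then positive, so $\|\tilde b_{\{t\}}\|^2\ge ch_t^3$.

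The function $\tilde b_{\{t\}}$ satisfies (A.3) with $J=\{t\}$, so the inner products are again $o(\Psi)$. Thus $B(h)\ge c\Psi(\ell)$ far enough along the sequence, a contradiction.

**Lemma A.4.** *Let $w$ be Gaussian and $h\in(0,\infty]^m$, and let the design weight be positive and continuous on $[0,1]^m$. If an entire function $\phi$ equals its population local linear fit on $[0,1]^m$, then $\phi$ is affine.*

**Proof.** Let $I$ index the infinite bandwidths and $J$ the finite ones. The weights do not involve $x_I$, so $\phi$ is affine in $x_I$. We may thus assume $J\ne\emptyset$.

The weight at $v$ is proportional to $\exp(\sum_{s\in J}x_sv_s/h_s^2)p(v)$, with $p$ positive and continuous. By Cramer's rule the fit is $N(x)/D(x)$, where $D$ is the Gram determinant. Both $N$ and $D$ are entire of exponential type, and $D(0)>0$. By analytic continuation, $N=\phi D$ on $\mathbb C^m$.

Fix $a\in(0,\infty)^m$, and let $x=-\lambda(1\pm i)a$ with $\lambda\to\infty$. Subtracting the affine function $\phi|_{v_J=0}$, we may assume that $\phi(v)=O(|v_J|)$ on the cube. Change the regressors to $V_J=\lambda v_J$ and $V_I=v_I$, which leaves the fit unchanged. Up to a common factor, the Gram matrix converges, by dominated convergence, to that of the complex weight
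$$\exp\Big(-\sum_{s\in J}\vartheta_sV_s\Big)p(0,V_I)\quad\text{on }[0,\infty)^J\times[0,1]^I,\qquad\vartheta_s=(1\pm i)a_s/h_s^2 .$$
This weight has nonzero mass. Its normalized covariance matrix is block diagonal, with entries $\vartheta_s^{-2}$ and one positive definite block. So the limiting Gram matrix is nonsingular.

The response is $O(|V|/\lambda)$, so the fitted coefficients are $O(1/\lambda)$. The point of evaluation has coordinates $O(\lambda^2)$. Hence $\phi(x)=O(\lambda)$. Working at $v_J=(1,\dots,1)$ gives the same bound for $x=\lambda(1\pm i)a$.

The entire function $\zeta\mapsto\phi(\zeta a)$ has order at most one, being a quotient of two such functions. It is $O(|\zeta|)$ on four rays that divide the plane into right angles. By the Phragmén–Lindelöf and Liouville theorems, $[\phi(\zeta a)-\phi(0)]/\zeta$ is constant. So the homogeneous parts of $\phi$ of degree at least two vanish on $(0,\infty)^m$, and hence everywhere.

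**Lemma A.5.** *Under* (A1) *through* (A3) *there is a function $V\asymp1/\pi_h$, with $\pi_hV\to B_0$ as $|h|\to0$, for which $R_n=B+V/n$ has the following property. For each $\gamma>0$, with probability tending to one, for all $h\in H_n$,*
$$\Big|CV(h)-\frac1n\sum_iu_i^2-R_n\Big|+|ISE(h)-R_n|\le n^\gamma\big[(R_n/n)^{1/2}+n^{-\delta/2}R_n\big].$$

**Proof.** Let $k_j(x)=\prod_s\ell_s^{-1}w((x_{js}-x_s)/h_s)$, and let $Z_j(x)$ have entries $1$ and $(x_{js}-x_s)/\ell_s$. The eigenvalues of $\Sigma(x)=E[k_jZ_jZ_j']$ lie in $[c,C]$. Let $\varrho_j(x)$ be the residual of $g(x_j)$ from the population affine fit at $x$, so that $|\varrho_j|\le C|Z_j|$. Define
$$\xi_j=k_jZ_j(u_j+\varrho_j),\qquad\zeta_j=e_1'\Sigma^{-1}\xi_j,\qquad V(h)=E\|\zeta_j\|^2 .$$
The normal equations give $E\xi_j(x)=0$.

Since $\sigma^2\ge c$ and $w\ge c$ near zero, a change of variables gives $\pi_hE\zeta_j(x)^2\asymp1$. At an interior $x$, as $|h|\to0$, $\Sigma(x)\to f(x)\,\mathrm{diag}(1,\kappa_2,\dots,\kappa_2)$ and the local residual tends to zero. So
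$$\pi_hE\zeta_j(x)^2\to\kappa^q\sigma^2(x)/f(x). \tag{A.5}$$
This proves the assertions about $V$.

Put $\theta=(n\pi_h)^{-1}$, so that $1/n\le\theta\le n^{-\delta}$ and $\theta\le CR_n$. Let
$$\Gamma(x,v)=\pi_h^{-1}\exp\Big(-\sum_s\frac{|v_s-x_s|}{2\ell_s}\Big).$$
Then $k_j|Z_j|^2\le C\Gamma(x,x_j)$ and $|\xi_j|+|\zeta_j|\le C(1+|u_j|)\Gamma(x,x_j)$. Both $\Gamma$ and $\Gamma_2(v,v')=\int\Gamma(x,v)\Gamma(x,v')dx$ are at most $C/\pi_h$ and have bounded integrals in each argument.

Write $X\prec a$ if $P(|X|>n^\gamma a)=O(n^{-K})$ for all $\gamma,K>0$, uniformly in the parameters. We use the moment inequality of Giné, Latała and Zinn (2000, Section 2), combined with decoupling (de la Peña (1992)). If $H$ is a function of $m$ observations with mean zero in each argument, then for $p\ge2$ its sum over distinct indices satisfies
$$E\Big|\sum H\Big|^p\le C_{p,m}\sum_{J\subset\{1,\dots,m\}}n^{|J|+p(m-|J|)/2}E\big(E_{J^c}H^2\big)^{p/2},$$
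where $E_{J^c}$ integrates the arguments outside $J$. Taking $p$ large gives three bounds.

(a) If $\phi_j$ is a centered function of observation $j$ and $E|\phi_j|^p\le C_pK^p$ for all $p$, its average is $\prec(E\phi_j^2/n)^{1/2}+K/n$.

(b) Suppose $|H_{ij}|\le C(1+|u_i|+|u_j|)^2(\Gamma+\Gamma_2)(x_i,x_j)$. The average of the degenerate second order part of $H_{ij}$ in the Hoeffding decomposition is $\prec n^{-1}\pi_h^{-1/2}+n^{-2}\pi_h^{-1}\le2(\theta/n)^{1/2}$.

(c) The average of $H_{ijl}=\zeta_j(x_i)\zeta_l(x_i)-\int\zeta_j\zeta_lf$ is $\prec\theta n^{-1/2}$. Here, up to polynomial factors in the errors, $E_{J^c}H^2$ is of order at most $\pi_h^{-2},\pi_h^{-2},\pi_h^{-3},\pi_h^{-4}$ for $|J|=0,1,2,3$.

Such bounds hold simultaneously for all $x$ and $h\in H_n$, by a union bound over a net of polynomial size. Indeed, $1/h_s\le n$, and when $\max_i|u_i|\le n$ all summands are Lipschitz in $(x,1/h_1,\dots,1/h_q)$ with a constant polynomial in $n$. The same is true of the estimators once the sample Gram matrices have eigenvalues bounded below.

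By (a), the sample Gram matrix $\hat\Sigma$ and the average $\bar\xi$ satisfy $\hat\Sigma-\Sigma\prec\theta^{1/2}$ and $\bar\xi\prec\theta^{1/2}$. Since $\hat g_h-T_hg=e_1'\hat\Sigma^{-1}\bar\xi$,
$$\hat g_h-g=b_h+\bar\zeta+\Delta,\qquad\sup_x|\Delta|\prec\theta. \tag{A.6}$$
The same holds for each leave-one-out sample, with an average $\bar\zeta_{-i}$.

Put $\phi_j=\int b_h\zeta_jf$. As $b_h$ is bounded, $|\phi_j|\le C(1+|u_j|)$, and the Cauchy–Schwarz inequality gives $E\phi_j^2\le CB$. We have
$$\|b_h+\bar\zeta\|^2=B+\frac2n\sum_j\phi_j+\frac1{n^2}\sum_j\|\zeta_j\|^2+\frac1{n^2}\sum_{j\ne l}\int\zeta_j\zeta_lf .$$
Since $\pi_h\|\zeta_j\|^2\le C(1+|u_j|)^2$, (a) and (b) show that this differs from $R_n$ by a quantity $\prec(R_n/n)^{1/2}$.

Next, $n^{-1}\sum_i[b_h(x_i)+\bar\zeta_{-i}(x_i)]^2$ is the sum of the averages, over distinct indices, of
$$b_h(x_i)^2,\qquad2b_h(x_i)\zeta_j(x_i),\qquad\frac{\zeta_j(x_i)^2}{n-1},\qquad\frac{n-2}{n-1}\zeta_j(x_i)\zeta_l(x_i).$$
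Their means are $B$, $0$, $V/(n-1)$ and $0$. The first is handled by (a). The second has first order projection $2\phi_j$ and is handled by (a) and (b). For the third, apply (a) and (b) to $\pi_h\zeta_j(x_i)^2$. For the fourth, use (b) and (c). The total again differs from $R_n$ by a quantity $\prec(R_n/n)^{1/2}$. Including $\Delta$ changes either squared norm by a quantity $\prec\theta R_n^{1/2}+\theta^2\le C\theta^{1/2}R_n$.

It remains to bound the cross term $n^{-1}\sum_iu_i[\hat g_{-i}(x_i)-g(x_i)]$ of $CV$. Write the bracket as $\beta_i+\sum_{j\ne i}L_{ij}u_j$, where $\beta_i$ and $L_{ij}$ depend only on the design. Applying (A.6) to noiseless responses gives $\beta_i-b_h(x_i)\prec\theta^{1/2}$, so $\sum_i\beta_i^2\prec nR_n$. When the Gram matrices have eigenvalues bounded below, $|L_{ij}|\le C\Gamma(x_i,x_j)/n$, so $\sum_{i\neq j}L_{ij}^2\prec n\theta$.

By Whittle (1960), the conditional $p$th absolute moments of $\sum_i\beta_iu_i$ and $\sum_{i\ne j}L_{ij}u_iu_j$ are at most $C_p(\sum\beta_i^2)^{p/2}$ and $C_p(\sum L_{ij}^2)^{p/2}$. The cross term is therefore $\prec(R_n/n)^{1/2}$, and the lemma follows.

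## B. Proofs of Theorems 3.1, 3.2 and 3.3

Write $\epsilon=\epsilon_n$. We use the bound of Hoffman (1952): the distance from $v$ to a fixed nonempty polyhedron $\{v:Dv\le b\}$ is at most a constant times the norm of $(Dv-b)_+$.

The set $\mathcal P$ is closed. To see this, let $\alpha^k\in\mathcal P$ converge to $\alpha$ and let $b<1$. Choose $b'\in(b,1)$ with no $\alpha_s$ in $(b,b']$. Then $\{s:\alpha_s\le b\}=\{s:\alpha^k_s\le b'\}$ for large $k$, so (P1) passes to the limit. Since (P1) depends only on the ordering of $\alpha_1,\dots,\alpha_q,1$, the set $\mathcal P$ is a finite union of closed polyhedra. Also $4/5\le d\le q$, because $g$ is not affine.

**Proof of Theorem 3.1.** Apply Lemma B.1(i) below to a minimizer in (3.1). The resulting bandwidth $h^*$ has $n\pi_{h^*}\asymp\epsilon^{-4}\ge n^{4/(4+q)}$. So $h^*\in H_n$ for large $n$, and $R_n(h^*)\le C\epsilon^4$.

Since $CV(\hat h)\le CV(h^*)$, Lemma A.5 with small $\gamma$ gives, with probability tending to one,
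$$R_n(\hat h)\le C\epsilon^4+Cn^{2\gamma-1}\le K\epsilon^4$$
for a constant $K$. The same lemma then gives $ISE(\hat h)\le C\epsilon^4$.

Now assume (A4), and let $h\in H_n$ satisfy $R_n(h)\le K\epsilon^4$. Then $\Psi(\ell)\le C\epsilon^4$, so Lemma B.1(ii) provides $\alpha\in\mathcal P$ with $\ell_s\asymp\epsilon^{\alpha_s}$. Hence
$$K\epsilon^4\ge R_n(h)\ge\frac c{n\pi_h}\ge c\,\epsilon^{4+d-\sum_s\alpha_s}\ge c\epsilon^4 .$$
Thus $\inf_{H_n}R_n\ge c\epsilon^4$, and Theorem 2.2 gives the lower bound for $ISE$.

The display also shows that $\sum_s\alpha_s-d\le C/\log n$. For large $n$, $\alpha$ must therefore lie in one of the polyhedra of $\mathcal P$ on which the minimum $d$ is attained. By Hoffman's bound, $\alpha$ is within $C/\log n$ of a minimizer. Replacing $\alpha$ by that minimizer changes each $\epsilon^{\alpha_s}$ by a bounded factor. Taking $h=\hat h$ completes the proof.

**Proof of Theorem 3.2.** The constraint set is convex and nonempty, and $\chi$ is strictly convex because its last term is. On the constraint set, the proof of Lemma A.2(i) shows that the second term of $\chi$ is at least $c\max_{s\in S}a_s^{5/2}$.

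The first term is at least $c\max_{t\notin S}a_t^2$. Otherwise a nontrivial nonnegative combination of the $g_{tt}$, $t\notin S$, would lie in the span of the $g_{ss}$, $s\in S$. Adding a large multiple of a vector in $\mathcal K$ with support $S$ would then produce a larger cancelling set. The sublevel sets of $\chi$ in the constraint set are therefore compact, and $a^0$ exists and is unique.

Write $z_s=\epsilon^{2\alpha_s}a_s$. By Theorem 3.1, the selected value $\hat a$ lies in $[c,C]^q$ with probability tending to one. Let $Y$ be the projection of $(\kappa_2/2)\sum_sz_sg_{ss}$ onto the span of $\{g_{ss}:s\in S\}$. The terms $F_th_t^5$, $t\notin S$, and $G_{st}h_s^3h_t^3$ are $O(\epsilon^{24/5})$. So Theorems 2.1 and 2.2 give, uniformly on such sets,
$$\epsilon^{-4}R_n(h)=\big[\chi(a)+\epsilon^{-4}\|Y\|^2\big][1+o(1)].$$
We can make $Y=0$ by changing the coordinates $a_s^0$, $s\in S$, by $O(\epsilon^{2/5})$. Comparing $\hat h$ with this choice gives
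$$\chi(\hat a)+\epsilon^{-4}\|\hat Y\|^2\le\chi(a^0)+o_p(1).$$
In particular $\|\sum_{s\in S}\hat a_sg_{ss}\|=O_p(\epsilon^{2/5})$, so $\hat a$ is within $o_p(1)$ of the constraint set. It follows that $\hat a\to a^0$ in probability and that
$$\|\hat Y\|=o_p(\epsilon^2). \tag{B.1}$$
The assertion about $ISE(\hat h)$ now follows from Theorem 2.2.

**Proof of Theorem 3.3.** At an interior $x$, (A.1), (A.2) and Lemma A.1 give
$$b_h(x)=\frac{\kappa_2}2\sum_sh_s^2g_{ss}(x)+O(|h|^3).$$
Here $|\hat h|^3=O_p(\epsilon^{12/5})$. Also (B.1) holds in the supremum norm, since $\hat Y$ lies in a fixed finite-dimensional space. Thus
$$b_{\hat h}(x)=\frac{\kappa_2}2\sum_{t\notin S}\hat h_t^2\bar g_t(x)+o_p(\epsilon^2).$$
As $n\pi_{\hat h}\asymp\epsilon^{-4}$, (A.6) reduces the theorem to finding the limit of $X_n(\hat a)$, where $X_n(a)=\sqrt{n\pi_h}\,\bar\zeta(x)$.

Let $h^0$ correspond to $a^0$. By (A2), the centered variables $\pi_h^{1/2}\zeta_j(x)$ are Lipschitz in $a\in[c,C]^q$, with constant at most
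$$C(1+|u_j|)\,\pi_{h^0}^{-1/2}\exp\Big(-c\sum_s|x_{js}-x_s|/h_s^0\Big).$$
The moment inequality in Lemma A.5, with $m=1$, gives $E|X_n(a)-X_n(a')|^p\le C_p|a-a'|^p$ for all $p\ge2$. Kolmogorov's criterion with $p>q$ yields asymptotic equicontinuity, so $X_n(\hat a)-X_n(a^0)=o_p(1)$. Lyapunov's theorem and (A.5) give the stated limit for $X_n(a^0)$. This completes the proof.

The last lemma describes the possible orders of magnitude of a vector near $\mathcal K$. The use of chains of supports for this purpose is familiar in tropical geometry; see Ardila, Klivans and Williams (2006).

**Lemma B.1.** *Let $0<\epsilon<1$. The following hold with constants free of $\epsilon$.*

(i) *For each fixed $\alpha\in\mathcal P$ there is $h\in(0,\min(\eta,\eta_0)]^q$ with $h_s\asymp\epsilon^{\alpha_s}$ and $\Psi(h)\le C\epsilon^4$.*

(ii) *For fixed $K$, if $h\in(0,1]^q$ and $\Psi(h)\le K\epsilon^4$, there is $\alpha\in\mathcal P$ with $h_s\asymp\epsilon^{\alpha_s}$.*

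**Proof.** (i) For each value $b<1$ taken by the $\alpha_s$, choose $z^b\in\mathcal K$ with support $\{s:\alpha_s\le b\}$. Put
$$z_s=c\Big[\sum_b\epsilon^{2b}z_s^b+\epsilon^{2\alpha_s}\mathbf 1(\alpha_s\ge1)\Big]$$
with $c$ small. Then $z_s\asymp\epsilon^{2\alpha_s}$ and $z'Az\le C\epsilon^4$. Conditions (P2) and (P3) bound the other terms of $\Psi$.

(ii) As $A$ is positive semidefinite, $|Az|\le C\epsilon^2$. By Hoffman's bound, $z$ is within $C\epsilon^2$ of a point $\sum_j\lambda_jv^j$ of $\mathcal K$. Here the $v^j$ are a fixed finite set of generators of the cone, and $\lambda_j\ge0$. Let $m_s=\max\{\lambda_j:v^j_s>0\}$, an empty maximum being zero. For some $C_1\ge1$,
$$m_s\le C_1(z_s+\epsilon^2),\qquad z_s\le C_1(m_s+\epsilon^2).$$
Take a constant $c_0\in(0,1/(2C_1)]$. Set $z_s^*=c_0m_s$ if $c_0m_s>\epsilon^2$, and $z_s^*=\min(c_0z_s,\epsilon^2)$ otherwise. In both cases the last display gives
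$$\frac{c_0z_s}{2C_1}\le z_s^*\le2C_1c_0z_s .$$
Define $\alpha$ by $z_s^*=\epsilon^{2\alpha_s}$. For $b<1$,
$$\{s:\alpha_s\le b\}=\{s:c_0m_s\ge\epsilon^{2b}\}.$$
This is the union of the supports of those $v^j$ with $c_0\lambda_j\ge\epsilon^{2b}$, so (P1) holds.

By Lemma A.2(i) and (2.1), $z_s^{5/2}\le C\epsilon^4$ for $s\in\mathcal N$, and $(z_sz_t)^{3/2}\le C\epsilon^4$ when $G_{st}>0$. For small $c_0$, these inequalities hold for $z^*$ with $C=1$, and also $z_s^*\le1$. This gives (P2), (P3) and $\alpha\ge0$, and completes the proof.
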